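\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\gap}{\Delta_{\mathrm{rep}}}
\newcommand{\nI}{n_{\mathrm I}}

\title{A Short Convergence Proof for Bayesian Optimisation\\
in a Fixed VAE Latent Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimisation (BO) can be applied to a high-dimensional black-box
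function by searching the $d$-dimensional latent space of a variational
autoencoder (VAE). Long, Cartis and Fink Shustin proved that, for a fixed VAE,
expected improvement (EI) with a Mat\'ern-$5/2$ prior has expected simple regret
at most $O(n^{-1/d})$ plus a representation gap, and they bounded this gap by a
reconstruction certificate. Their proof invokes Bull's convergence theorem and a
PAC--Bayes theorem for VAEs. Here we give a short proof of the full statement
that uses neither. We show that the latent regret is at most a constant times
the distance between any two EI queries, so the rate follows by comparing
volumes. The certificate follows from Hoeffding's inequality and conditioning on
one event. The argument also gives an explicit constant, valid for every run,
and a sharper certificate.
\end{abstract}

\section{Introduction}\label{sec:intro}

In black-box global optimisation, one seeks a nearly optimal point of a function
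that is accessible only through costly evaluations. We study the problem
\begin{equation}\label{eq:P}
  \operatorname*{minimise}_{\x\in\Omega} f(\x),
  \qquad \Omega\subseteq\R^D, \tag{P}
\end{equation}
with optimal value $f_\Omega^\star$. As in \cite{long}, the search takes place
in a compact set $\cX\subseteq\Omega$ that is assumed to contain a global
minimiser, so that
\[
  \mathcal S_{\cX}^\star:=\{\x\in\cX:f(\x)=f_\Omega^\star\}\neq\varnothing .
\]

\paragraph{BO with a fixed representation.}
When $D$ is large, one may take the decoder $r:\R^d\to\cX$ of a pretrained
variational autoencoder (VAE) and apply Bayesian optimisation (BO) to $f\circ r$
on a latent region $\cR_0$. This method is called BO--VAE. Its error
for~\eqref{eq:P} has two sources: the search may miss the best latent point, and
the decoder may miss the best ambient point. The main theorem of Long, Cartis
and Fink Shustin \cite[Theorem~3]{long} bounds both when the search uses
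expected improvement (EI). We restate it as Theorem~\ref{thm:main} and prove it
directly.

\subsection{Related Work}

The proof in \cite{long} takes the latent rate $n^{-1/d}$ from Bull
\cite[Theorem~2]{bull}. Bull compares EI at a minimiser with EI at the next
query. This bounds the regret by a combination of the improvement realised at
that query and the posterior standard deviation there. A telescoping sum limits
how often the first is large, a covering lemma limits how often the second is
large, and one then selects a time at which both are small. More recently,
Vazquez and Petit \cite{vp} obtained the optimal rate $n^{-\nu/d}$ for
Mat\'ern-$\nu$ priors with known mean. They treat the same two terms through a
regret recursion, ranked standard deviations, Gram determinants and Kolmogorov
widths.

Our argument follows instead a pattern from Lipschitz optimisation, in which one
shows that the queries are separated and then packs them; see the analysis of
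the Piyavskii--Shubert algorithm in \cite{bouttier}. We retain Bull's comparison
of the two EI values and his bound on the standard deviation by the distance to
an earlier query. The other kernel estimates we use are also standard. Our lower
bound on EI borrows the probability of an optimistic posterior draw from the
analysis of Thompson sampling, as in \cite{wang}.

For the representation gap, \cite{long} applies the PAC--Bayes theorem of
Mbacke, Clerc and Germain \cite[Theorem~4.3]{mbacke}. It then uses Wasserstein
estimates to show that the expected reconstruction loss is Lipschitz, converts
the average bound into a uniform one, and conditions the encoder on $\cR_0$. The
ideas of averaging over a small ball and of conditioning on $\cR_0$ are taken
from that proof.

\paragraph{Our aims and contributions.}
We prove the theorem of \cite{long} with no additional hypothesis and with the
same certificate. There are two simplifications.
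\begin{enumerate}
\item We bound the whole of EI at a point by its distance to any earlier query.
This is possible because the latent objective is Lipschitz, so the realised
improvement obeys the same distance bound as the standard deviation. It then
suffices to look at the closest pair of queries. No telescoping sum, recursion
or count of exceptional times is needed.
\item We bound the gap by finding one well-reconstructed point in the right
neighbourhood. This removes the Wasserstein estimates and the uniform
reconstruction bound. Since the VAE is fixed before the certificate sample is
drawn, Hoeffding's inequality replaces the PAC--Bayes theorem.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:analysis} states
the assumptions and the theorem, and Section~\ref{sec:discussion} comments on
their scope. Appendix~\ref{app:proofs} contains the complete proof.

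\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian Optimisation}\label{sec:bo}

Fix a scale $\sigma>0$ and length-scales $\ell_1,\dots,\ell_d>0$, the smallest
being $\ell_{\min}$. The Gaussian-process prior has covariance
$k=\sigma^2K_{5/2,\ell}$, where
\begin{equation}\label{eq:matern}
  K_{5/2,\ell}(\z,\z')=\psi(a),\qquad
  \psi(a):=\Bigl(1+a+\frac{a^2}{3}\Bigr)e^{-a},\qquad
  a:=\Bigl(5\sum_{j=1}^d\frac{(z_j-z_j')^2}{\ell_j^2}\Bigr)^{1/2}.
\end{equation}
This kernel is strictly positive definite. Let $\cH$ be the reproducing kernel
Hilbert space (RKHS) of $k$ on $\cR_0$, and put $k_{\z}:=k(\cdot,\z)$. Thus
$g(\z)=\langle g,k_{\z}\rangle_{\cH}$ for $g\in\cH$.

Suppose that $g$ has been evaluated at distinct points $\z_1,\dots,\z_t$. For a
candidate point $\z$, write $V=[k(\z_i,\z_j)]_{i,j\le t}$ and
$\mathbf v=(k(\z_i,\z))_{i\le t}$. The posterior at $\z$ is Gaussian, with mean
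and variance
\begin{equation}\label{eq:posterior}
  m_t(\z)=\sum_{j=1}^t w_j\,g(\z_j),\qquad
  s_t^2(\z)=\sigma^2-\mathbf v^\top V^{-1}\mathbf v
            +\kappa^2\,\one^\top V^{-1}\one ,
\end{equation}
where $\mathbf w:=V^{-1}(\mathbf v+\kappa\one)$. For the prior of
\cite[Section~2.2]{bull}, which places a flat distribution on an unknown
constant mean,
\[
  \kappa=\frac{1-\one^\top V^{-1}\mathbf v}{\one^\top V^{-1}\one},
  \qquad\text{so that}\qquad \one^\top\mathbf w=1 .
\]
For the zero-mean prior, $\kappa=0$. Our proof covers both cases.

Let $\tau_t:=\min_{i\le t}g(\z_i)$ be the incumbent value, and let $\xi$ be a
standard normal variable, with distribution function $\Phi$. The acquisition
function is
\begin{equation}\label{eq:ei}
  \EI_t(\z):=\E_\xi\bigl[(\tau_t-m_t(\z)+s_t(\z)\xi)_+\bigr].
\end{equation}
It vanishes at the observed points and is positive elsewhere, where $s_t>0$.
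Maximising it therefore never repeats a point, and $V$ remains invertible.

\subsection{Variational Autoencoders}

A trained VAE provides a decoder mean $r:\R^d\to\cX$ and an encoder
\[
  q(\cdot\mid\x)=\mathcal N\bigl(\mathbf m_\phi(\x),
     \operatorname{diag}(\mathbf s_\phi^2(\x))\bigr),
  \qquad \mathbf s_\phi(\x)\in\R^d_{>0}.
\]
Both are fixed throughout. The expected reconstruction error at $\x\in\cX$ is
\[
  h(\x):=\E_{\mathbf Z\sim q(\cdot\mid\x)}\|\x-r(\mathbf Z)\|\in[0,D_{\cX}],
  \qquad D_{\cX}:=\operatorname{diam}\cX .
\]
Norms without a subscript are Euclidean.

\section{VAE-Based Latent-Space BO: Fixed-Representation Analysis}
\label{sec:analysis}

The latent objective, its minimum and the representation gap are
\[
  g:=f\circ r,\qquad g^\star:=\min_{\z\in\cR_0}g(\z),\qquad
  \gap:=g^\star-f_\Omega^\star\ge0 .
\]
The simple regret after $n$ evaluations is therefore
\begin{equation}\label{eq:split}
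  \tau_n-f_\Omega^\star=(\tau_n-g^\star)+\gap .
\end{equation}
The following two assumptions are those of \cite{long}.

\begin{assumption}[Reconstruction certificate]\label{ass:cert}
\leavevmode
\begin{enumerate}
\item The objective $f$ is $L_f$-Lipschitz on $\cX$.
\item The maps $r$ and $\x\mapsto(\mathbf m_\phi(\x),\mathbf s_\phi(\x))$ have
Lipschitz constants $K_\theta$ and $K_\phi$, respectively.
\item A probability measure $\mu$ is carried by a compact set $\cM\subseteq\cX$,
and there are $c_\mu,m,\rho_0>0$ with
$\mu(B(\x,\rho)\cap\cM)\ge c_\mu\rho^m$ for all $\x\in\cM$ and
$0<\rho\le\rho_0$. Put
$\delta_{\cM}:=\operatorname{dist}(\cM,\mathcal S_{\cX}^\star)$.
\item The set $\cR_0\subset\R^d$ is compact, has nonempty interior, and
satisfies $\beta_0:=\inf_{\x\in\cM}q(\cR_0\mid\x)>0$.
\item The certificate sample $\mathbf X_1,\dots,\mathbf X_N$ is i.i.d.\ with law
$\mu$, independently of the VAE and of the parameters $\eta\in(0,1)$ and
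$\lambda>0$.
\end{enumerate}
\end{assumption}

With $\widehat{\cR}_N:=N^{-1}\sum_{i=1}^N h(\mathbf X_i)$, the certificate of
\cite{long} is defined by
\begin{align}
  \varepsilon_N^{\mathrm{PB}}
  &:=\widehat{\cR}_N
    +\frac1\lambda\sum_{i=1}^N
       D_{\mathrm{KL}}\bigl(q(\cdot\mid\mathbf X_i)\,\|\,
                            \mathcal N(\mathbf 0,I_d)\bigr)
    +K_\phi K_\theta D_{\cX}
    +\frac{\log(1/\eta)}{\lambda}+\frac{\lambda D_{\cX}^2}{8N},
    \label{eq:pb}\\
  \varepsilon_N^{\mathrm{cert}}
  &:=\min\Bigl\{D_{\cX},\ \frac1{\beta_0}\inf_{0<\rho\le\rho_0}
      \Bigl[(1+K_\phi K_\theta)\rho
       +\frac{\min\{D_{\cX},\varepsilon_N^{\mathrm{PB}}\}}{c_\mu\rho^m}\Bigr]
      \Bigr\}.\label{eq:cert}
\end{align}

\begin{assumption}[Fixed-prior EI]\label{ass:ei}
The function $g$ has norm at most $B_g<\infty$ in the RKHS of $K_{5/2,\ell}$ on
$\cR_0$; equivalently, $\|g\|_{\cH}\le b:=B_g/\sigma$. Evaluations are
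noiseless, and $\sigma$ and $\ell$ do not change. The run starts from a fixed
number $\nI\ge1$ of distinct points of $\cR_0$, chosen independently of $g$. For
each $t\ge\nI$, the point $\z_{t+1}$ maximises $\EI_t$ over $\cR_0$.
\end{assumption}

We write $\E_{\mathrm{EI}}$ for the expectation over any randomness in the
initial design and in the choice among maximisers.

\begin{theorem}[Fixed-representation BO--VAE \cite{long}]\label{thm:main}
Let Assumptions~\ref{ass:cert} and~\ref{ass:ei} hold, and set
\[
  n_0:=2\nI,\qquad
  C_{\mathrm{EI}}:=\frac{8\,(2B_g+\sigma)\operatorname{diam}\cR_0}
                        {\ell_{\min}\,\Phi(-B_g/\sigma)} .
\]
With probability at least $1-\eta$ over the certificate sample, all $n\ge n_0$
satisfy
\begin{equation}\label{eq:main}
\begin{split}
  \E_{\mathrm{EI}}\Bigl[\min_{1\le i\le n}f(r(\z_i))-f_\Omega^\star\Bigr]
  &\le C_{\mathrm{EI}}\,n^{-1/d}+\gap\\
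  &\le C_{\mathrm{EI}}\,n^{-1/d}
      +L_f\bigl(\delta_{\cM}+\varepsilon_N^{\mathrm{cert}}\bigr).
\end{split}
\end{equation}
\end{theorem}

Appendix~\ref{app:proofs} proves the theorem. The rate comes from a single chain
of inequalities: if $\z^\star$ minimises $g$ on $\cR_0$, then for $t\ge\nI$ and
$i\le t$,
\[
  \Phi(-b)\,(\tau_t-g^\star)\le\EI_t(\z^\star)\le\EI_t(\z_{t+1})
  \le\mathrm{const}\cdot\|\z_{t+1}-\z_i\| .
\]
Among $n$ points in a bounded subset of $\R^d$, some two are within
$O(n^{-1/d})$ of each other. This reasoning is deterministic, so the two
corollaries drawn in \cite{long} hold for each run separately.

\begin{corollary}[Asymptote and exact representation]\label{cor:path}
Under the same assumptions, every run satisfies
$\gap\le\tau_n-f_\Omega^\star\le\gap+C_{\mathrm{EI}}\,n^{-1/d}$ for $n\ge n_0$.
In particular, the simple regret tends to $\gap$, and it is $O(n^{-1/d})$ when
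$\gap=0$.
\end{corollary}

\section{Discussion and Conclusions}\label{sec:discussion}

The proof shows which hypotheses matter. The Gaussian form of the encoder, the
constants $K_\phi,K_\theta$ and the Kullback--Leibler terms are needed only to
write down~\eqref{eq:cert}. The sharper bound of Proposition~\ref{prop:gap}
holds for any measurable encoder and decoder with $\beta_0>0$. The difference
can be substantial. If $K_\phi K_\theta\ge1$, then
$\varepsilon_N^{\mathrm{PB}}\ge D_{\cX}$, and since $\beta_0c_\mu\rho^m\le1$,
the certificate $\varepsilon_N^{\mathrm{cert}}$ takes the trivial value
$D_{\cX}$ however accurate the VAE is. By contrast, the bound of
Proposition~\ref{prop:gap} tends to $L_f\delta_{\cM}$ as $\widehat{\cR}_N\to0$
and $N\to\infty$, with the other constants fixed.

Exact maximisation of EI enters in only one inequality. If each query attains
just a fixed fraction $\gamma\in(0,1]$ of the maximum, as in the weak-EI
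policies of \cite{vp}, the same proof gives the constant
$C_{\mathrm{EI}}/\gamma$.

The method has limits. It compares a query with one earlier point at a time, so
it does not exploit the higher smoothness behind the faster rate of \cite{vp}.
Like the theorem in \cite{long}, it does not cover domain reduction or VAE
retraining.

\appendix

\section{Proofs for the Fixed-Representation Analysis}\label{app:proofs}

\subsection{Representation gap}

We use Hoeffding's inequality \cite{hoeffding} in the following form. If
$Y_1,\dots,Y_N$ are i.i.d.\ with values in $[0,M]$, then with probability at
least $1-\eta$,
\[
  \E Y_1\le\frac1N\sum_{i=1}^N Y_i+M\sqrt{\frac{\log(1/\eta)}{2N}} .
\]

\begin{proposition}[Certified gap]\label{prop:gap}
Let $\varepsilon_N^{\mathrm H}:=\min\bigl\{D_{\cX},\,
\widehat{\cR}_N+D_{\cX}\sqrt{\log(1/\eta)/(2N)}\bigr\}$. Under
Assumption~\ref{ass:cert}, with probability at least $1-\eta$,
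\begin{equation}\label{eq:gap}
  \gap\le L_f\Bigl(\delta_{\cM}+\inf_{0<\rho\le\rho_0}
     \Bigl[\rho+\frac{\varepsilon_N^{\mathrm H}}{\beta_0c_\mu\rho^m}\Bigr]\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Hoeffding's inequality for $Y_i=h(\mathbf X_i)\in[0,D_{\cX}]$ gives
$\int h\,\mathrm d\mu\le\varepsilon_N^{\mathrm H}$ with probability at least
$1-\eta$. Fix a sample for which this holds, and let $0<\rho\le\rho_0$.

By compactness, there are $\x_0\in\cM$ and $\x^\star\in\mathcal S_{\cX}^\star$
with $\|\x_0-\x^\star\|=\delta_{\cM}$. Draw $\mathbf X\sim\mu$ and then
$\mathbf Z\sim q(\cdot\mid\mathbf X)$. The event
\[
  A:=\{\mathbf X\in B(\x_0,\rho)\cap\cM,\ \mathbf Z\in\cR_0\}
\]
has probability at least $\beta_0c_\mu\rho^m$, so
\[
  \E\bigl[\|\mathbf X-r(\mathbf Z)\|\bigm|A\bigr]
  \le\frac{\int h\,\mathrm d\mu}{\mathbb P(A)}
  \le\frac{\varepsilon_N^{\mathrm H}}{\beta_0c_\mu\rho^m}.
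\]
For some outcome $(\x,\z)$ in $A$, the error $\|\x-r(\z)\|$ is at most this
conditional mean. Since $\z\in\cR_0$,
\begin{align*}
  \gap\le f(r(\z))-f(\x^\star)
  &\le L_f\bigl(\|\x^\star-\x_0\|+\|\x_0-\x\|+\|\x-r(\z)\|\bigr)\\
  &\le L_f\Bigl(\delta_{\cM}+\rho
        +\frac{\varepsilon_N^{\mathrm H}}{\beta_0c_\mu\rho^m}\Bigr).
\end{align*}
Take the infimum over $\rho$.
\end{proof}

\subsection{Separation of the queries}

Assumption~\ref{ass:ei} is in force, and $L:=\sqrt{5/3}\,\sigma/\ell_{\min}$.
The first lemma is standard; we include its proof for completeness.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
For all $\z\in\cR_0$ and $1\le i\le t$,
\[
  |g(\z)-g(\z_i)|\le bL\|\z-\z_i\|,\qquad
  |g(\z)-m_t(\z)|\le b\,s_t(\z),\qquad
  s_t(\z)\le L\|\z-\z_i\| .
\]
\end{lemma}

\begin{proof}
In~\eqref{eq:matern} we have $-\psi'(a)=a(1+a)e^{-a}/3\le a/3$, so
$1-\psi(a)\le a^2/6$. Hence
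\begin{equation}\label{eq:feature}
  \|k_{\z}-k_{\z_i}\|_{\cH}^2
  =2\sigma^2\bigl(1-K_{5/2,\ell}(\z,\z_i)\bigr)\le L^2\|\z-\z_i\|^2 .
\end{equation}
The first estimate follows by Cauchy--Schwarz applied to
$\langle g,k_{\z}-k_{\z_i}\rangle_{\cH}$.

For $\mathbf u\in\R^t$, consider the convex quadratic
\[
  Q(\mathbf u):=\Bigl\|k_{\z}-\sum_{j=1}^t u_jk_{\z_j}\Bigr\|_{\cH}^2
  =\sigma^2-2\mathbf u^\top\mathbf v+\mathbf u^\top V\mathbf u .
\]
Substituting $\mathbf w=V^{-1}(\mathbf v+\kappa\one)$ gives
$Q(\mathbf w)=s_t^2(\z)$ by~\eqref{eq:posterior}. The second estimate is
therefore Cauchy--Schwarz applied to
$\langle g,k_{\z}-\sum_jw_jk_{\z_j}\rangle_{\cH}$.

Finally, let $\mathbf e_i$ be the $i$th coordinate vector. The gradient
$\nabla Q(\mathbf w)=2\kappa\one$ is orthogonal to $\mathbf e_i-\mathbf w$,
because either $\kappa=0$ or $\one^\top\mathbf w=1$. Convexity gives
$Q(\mathbf w)\le Q(\mathbf e_i)$, and~\eqref{eq:feature} yields the third
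estimate.
\end{proof}

\begin{lemma}[The regret separates the queries]\label{lem:sep}
For all $t\ge\nI$ and $1\le i\le t$,
\[
  \Phi(-b)\,(\tau_t-g^\star)\le(2b+1)L\,\|\z_{t+1}-\z_i\| .
\]
\end{lemma}

\begin{proof}
Let $\z^\star$ minimise $g$ on $\cR_0$. By Lemma~\ref{lem:kernel},
$m_t(\z^\star)\le g^\star+b\,s_t(\z^\star)$. On the event $\{\xi\ge b\}$, the
integrand of~\eqref{eq:ei} at $\z^\star$ is thus at least $\tau_t-g^\star$, and
so
\[
  \EI_t(\z^\star)\ge\Phi(-b)\,(\tau_t-g^\star).
\]
For any $\z\in\cR_0$, the inequalities $\tau_t\le g(\z_i)$ and $\E|\xi|\le1$,
followed by Lemma~\ref{lem:kernel}, give
\[
  \EI_t(\z)\le|g(\z_i)-g(\z)|+|g(\z)-m_t(\z)|+s_t(\z)
  \le(2b+1)L\,\|\z-\z_i\| .
\]
Take $\z=\z_{t+1}$ and use $\EI_t(\z^\star)\le\EI_t(\z_{t+1})$.
\end{proof}

\subsection{Latent EI rate and proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:path}]
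Let $n\ge2\nI$ and $D_0:=\operatorname{diam}\cR_0$. The list
$\z_{\nI},\dots,\z_n$ has at least $\max\{2,n/2\}$ points. Choose a closest pair
$\z_i,\z_{t+1}$ in it, with $\nI\le i\le t<n$, and let $\zeta\le D_0$ be their
distance. The open balls of radius $\zeta/2$ about the listed points are
disjoint and lie in $B(\z_n,3D_0/2)$. Comparing volumes gives
$(n/2)\,\zeta^d\le(3D_0)^d$, so $\zeta\le6D_0\,n^{-1/d}$. By
Lemma~\ref{lem:sep} and $6\sqrt{5/3}<8$,
\[
  0\le\tau_n-g^\star\le\tau_t-g^\star
  \le\frac{(2b+1)L}{\Phi(-b)}\,\zeta\le C_{\mathrm{EI}}\,n^{-1/d}.
\]
Together with~\eqref{eq:split}, this proves Corollary~\ref{cor:path}. Taking
expectations proves the first inequality of~\eqref{eq:main}.

For the second, we compare~\eqref{eq:gap} with~\eqref{eq:cert}. By the
arithmetic--geometric mean inequality,
\[
  D_{\cX}\sqrt{\frac{\log(1/\eta)}{2N}}
  \le\frac{\log(1/\eta)}{\lambda}+\frac{\lambda D_{\cX}^2}{8N}.
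\]
All terms of~\eqref{eq:pb} are nonnegative, so
$\varepsilon_N^{\mathrm H}\le\min\{D_{\cX},\varepsilon_N^{\mathrm{PB}}\}$. Also
$\rho\le(1+K_\phi K_\theta)\rho/\beta_0$ because $\beta_0\le1$, and
$\gap\le L_fD_{\cX}$ because $r$ takes values in $\cX$. On the event of
Proposition~\ref{prop:gap}, which does not depend on $n$, we conclude that
$\gap\le L_f(\delta_{\cM}+\varepsilon_N^{\mathrm{cert}})$.
\end{proof}

\end{document}
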